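# Identifying Active Constraints without Partial Smoothness or Prox-Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite identification of an active manifold by all approximating sequences requires partial smoothness and prox-regularity. We show that a weaker form of identification requires neither. Consider minimizing a $\mathcal C^2$ function with Lipschitz gradient, plus a linear term, over an arbitrary closed set. For all but countably many step sizes and almost every linear term, each fixed point of the projected gradient map lies on a $\mathcal C^1$ manifold whose codimension is the dimension of the proximal normal cone. A projected gradient step with a small relative random error lands on this manifold with probability tending to one near the fixed point. The results extend to lower semicontinuous functions that are bounded below. For convex problems on which the iteration contracts, the exact method lands on the manifold with positive upper frequency. Examples show that in general neither the exceptional iterations nor the random error can be removed.

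*Keywords:* Active manifold, identification, partly smooth, prox-regular, projected gradient, Alexandrov's theorem

*2020 Mathematics Subject Classification:* Primary: 49J52, 90C31, Secondary: 65K10, 26B25

## 1. Introduction

Burke and Moré [4] proved in 1988 that gradient projection finds the optimal face of a polyhedron in finitely many steps when the solution is nondegenerate. Wright [19] replaced faces by curved surfaces of convex sets. Hare and Lewis [11] then removed convexity, assuming instead that the set is prox-regular and partly smooth in the sense of [12]. They showed that the active manifold is identified, that it is unique, and that it suffices for testing local minimality.

Later work explained these hypotheses. Drusvyatskiy and Lewis [8] showed that localized versions of them are necessary if every approximating sequence is to identify the manifold. For semi-algebraic problems they hold after almost every linear perturbation of the objective [2, 6]. Results without nondegeneracy, such as [5, 10], still rely on finitely many constraints or strata, and even finite-max composite problems may lack an identifiable manifold [18]. Identification has thus appeared to be a property of sets with tame geometry.

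Our aim is to show that identification occurs on every closed set, provided we allow a small random error in each step and a vanishing proportion of failures. The following case of Theorem 4.6 is representative. We write $P_S$ for the projection onto $S$ and $\mathbb B$ for the closed unit ball.

**Theorem 1.1 (identification on a compact set).** *Let $S\subset\mathbf R^n$ be nonempty and compact, and let $h$ be $\mathcal C^2$ with $L$-Lipschitz gradient. For all but countably many $\gamma>0$ with $\gamma L\le 1/2$, and almost every $v\in\mathbf R^n$, the following holds. Choose $x_0\in S$, $\rho_0>0$ and $\theta\in(0,1/8]$, and iterate*
$$x_{k+1}\in P_S\big(x_k-\gamma(\nabla h(x_k)-v)+\theta\rho_k\xi_k\big),\qquad \rho_{k+1}=\max\{|x_{k+1}-x_k|,\ \rho_k/2\},$$
*with $\xi_k$ independent and uniform on $\mathbb B$. Then $x_k$ converges linearly to a stationary point $\bar x$ of $h-\langle v,\cdot\rangle$ on $S$. This point lies on a $\mathcal C^1$ manifold $\mathcal M$, taken from a countable family that depends only on $S$ and $\gamma$, such that the event*
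$$x_k\in\mathcal M\quad\text{and the proximal normals to $S$ at $x_k$ span } N_{\mathcal M}(x_k)$$
*has probability tending to one. Almost surely this event occurs for a set of indices $k$ of density one.*

The idea is that identification does not need a whole neighbourhood to project onto the manifold, as happens in [11, Thm 3.3]. A set of Lebesgue density one is enough, and such a set is almost always available.

In Section 3 we construct the manifolds and show that their dimension cannot be lowered using $\mathcal C^2$ manifolds. Rectifiability of singular sets is due to Zajíček [20] and Alberti [1] for convex functions, and to Menne and Santilli [13] for closed sets. The $\mathcal C^2$ coverings in [1, 13] omit sets of Hausdorff measure zero, which may receive a positive measure of projections. We therefore prove the version we need, following their approach.

Section 4 contains the identification theorem. It applies to the output of any convergent algorithm, and a majority vote turns it into finite identification of the number of active constraints. The use of a Sard argument for linear perturbations goes back to Spingarn and Rockafellar [17]. Stationarity of projected gradient cluster points on general closed sets is studied in [14, 15]. We know of no earlier identification theorem for such sets.

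In Section 5 we remove the random error for contractive convex problems, using Brouwer's theorem. Section 6 shows that local minimality can be tested on the manifold. Section 7 gives two examples that mark the limits of the theory.

All the results concern almost every linear term, and none gives a rate for the probability of identification.

## 2. Notation

Throughout, $g:\mathbf R^n\to(-\infty,+\infty]$ is proper, lower semicontinuous and bounded below, and $h$ is $\mathcal C^2$ with $L$-Lipschitz gradient. We minimize
$$f_v:=g+h-\langle v,\cdot\rangle .$$
Constrained problems arise when $g$ is the indicator function of a closed set. Lebesgue measure is written $\lambda$.

We use the *proximal subdifferential*: $y\in\partial g(x)$ if $g(x)$ is finite and, for some $c\geq 0$,
$$g(x')\ge g(x)+\langle y,x'-x\rangle-c|x'-x|^2\quad\text{for all }x'.$$
This set is convex, and for convex $g$ it is the usual subdifferential. For a set defined by $\mathcal C^2$ constraints with independent active gradients, its dimension is the number of active constraints.

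**Definition 2.1 (model).** A $\mathcal C^p$ *model* is a pair $(\mathcal M,\hat g)$ consisting of a $\mathcal C^p$ manifold and a $\mathcal C^p$ function on $\mathbf R^n$. It *fits* $g$ at $x$ if
$$x\in\mathcal M,\qquad g(x)=\hat g(x),\qquad \operatorname{aff}\partial g(x)=\nabla\hat g(x)+N_{\mathcal M}(x).$$

These are pointwise forms of the smoothness and sharpness conditions of partial smoothness. Wherever the model fits, $\dim\partial g(x)=\operatorname{codim}\mathcal M$.

For a step size $\gamma>0$ put $\varphi:=\gamma g+\frac12|\cdot|^2$, and let $\psi:=\varphi^*$ be its conjugate. The function $\psi$ is convex and satisfies $\psi\le\frac12|\cdot|^2-\gamma\inf g$. The proximal mapping
$$P(z):=\operatorname*{argmax}_x\,\{\langle z,x\rangle-\varphi(x)\}\subset\partial\psi(z)$$
has nonempty values and closed graph. Its *fibres*
$$F(x):=P^{-1}(x)=\{z:\varphi(x')\ge\varphi(x)+\langle z,x'-x\rangle\text{ for all }x'\}$$
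are closed convex subsets of $x+\gamma\partial g(x)$. A nonempty fibre $F(x)$ equals $\partial\psi^*(x)$. Finally let
$$H_v:=\tfrac12|\cdot|^2-\gamma h+\gamma\langle v,\cdot\rangle,\qquad G_v(x):=\nabla H_v(x)=x-\gamma(\nabla h(x)-v).$$
Then $\gamma f_v=\varphi-H_v$, and the proximal gradient map is $P\circ G_v$.

We collect the known results that we use.

**Theorem 2.2 (classical tools).**

(*i*) (Alexandrov; see [16, Ch. 13].) *For almost every $z$ there is a positive semidefinite matrix $B=B(z)$ such that, as $d\to0$,*
$$\psi(z+d)=\psi(z)+\langle\nabla\psi(z),d\rangle+\tfrac12\langle Bd,d\rangle+o(|d|^2),\qquad \partial\psi(z+d)\subset\nabla\psi(z)+Bd+o(|d|)\mathbb B. \tag{1}$$

(*ii*) (See [1].) *Almost all of the domain of a proper convex function on $\mathbf R^m$ is covered by countably many measurable sets, on each of which the function agrees with a $\mathcal C^2$ function on $\mathbf R^m$.*

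(*iii*) (See [7].) *If $\chi$ is proper and convex, then for almost every $z$ the relation $z\in\partial\chi(x)$ implies $z\in\operatorname{rint}\partial\chi(x)$.*

(*iv*) (Whitney; see [9].) *Let $\chi$ and $p$ be continuous on a compact set, with $\chi(u')-\chi(u)-\langle p(u),u'-u\rangle=o(|u'-u|)$ uniformly. Then $\chi$ has a $\mathcal C^1$ extension whose gradient is $p$ on that set.*

(*v*) (Area formula; see [9].) *Let a map from a measurable set $E\subset\mathbf R^m$ to $\mathbf R^m$ have a first-order expansion, relative to $E$, at each point. If the derivative is always singular, the image is null. If it is always invertible, preimages of null sets are null.*

## 3. The Almost Everywhere Projection Theorem

We first describe the fibre through a typical point.

**Lemma 3.1 (typical fibres).** *For almost every $z$, the expansions (1) hold, $P(z)$ is a single point $x$, and*
$$z\in\operatorname{rint}F(x),\qquad \operatorname{aff}F(x)=x+\gamma\operatorname{aff}\partial g(x).$$
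*The subspace $V(z):=\operatorname{aff}F(x)-z$ is contained in $\ker B(z)$.*

**Proof.** Suppose (1) holds at $z$. Then $P(z)=\{x\}$ with $x=\nabla\psi(z)$. Since $\psi$ grows at most quadratically, there is $C>0$ with $\psi(z+d)\le\psi(z)+\langle x,d\rangle+C|d|^2$ for all $d$. Taking $d=(x'-x)/(2C)$ in the inequality $\varphi(x')\ge\langle z+d,x'\rangle-\psi(z+d)$ gives
$$\varphi(x')\ge\varphi(x)+\langle z,x'-x\rangle+|x'-x|^2/(4C)\quad\text{for all }x'.$$
Any $z'\in x+\gamma\partial g(x)$ satisfies the same inequality with some possibly negative coefficient in place of $1/(4C)$. Combining the two shows that $z+t(z'-z)\in F(x)$ for small $t>0$. This proves the equality of affine spans.

The relative interior claim is Theorem 2.2(*iii*) for $\psi^*$. If $e\in V(z)$, then $x\in\partial\psi(z+te)$ for small $t$, so $Be=0$ by (1). □

**Theorem 3.2 (almost everywhere smooth projections).** *There are countably many disjoint compact sets $E_j$, covering almost all of $\mathbf R^n$, and $\mathcal C^1$ models $(\mathcal M_j,g_j)$ with the following properties.*

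(*i*) *The conclusions of Lemma 3.1 hold at every $z\in E_j$, and $(\mathcal M_j,g_j)$ fits $g$ at $P(z)$.*

(*ii*) *The rank of $B$ is constant on $E_j$. If it equals $\dim\mathcal M_j$, the model is $\mathcal C^2$.*

**Proof.** On the set given by Lemma 3.1, $P$ is continuous and $z\mapsto F(P(z))$ has closed graph. Hence $V(z)$, and the radius of the largest ball about $z$ in $z+V(z)$ that lies in the fibre, are measurable. By Lusin's theorem we may discard a null set and treat countably many disjoint compact sets $E$, on each of which:

- $\dim V(z)=m$ and $\operatorname{rank}B(z)$ are constant, and $V(\cdot)$ is continuous;
- $z+(\varepsilon\mathbb B\cap V(z))\subset F(P(z))$ for some fixed $\varepsilon\geq 4\operatorname{diam}E$, $\varepsilon>0$;
- for a fixed orthogonal splitting $\mathbf R^n=U_0\times V_0$, each $V(z)$ is the graph of a linear map $V_0\to U_0$ of norm at most one.

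Write $z=(p,q)$ and $x=(u,w)$ in this splitting, and put $K:=P(E)$. Let $Q\subset V_0$ be the closed ball of radius $\varepsilon/4$ about the second component of some point of $E$.

For $x\in K$ and $q\in Q$ there is a unique $p(x,q)$ with $(p(x,q),q)\in\operatorname{aff}F(x)$. By the last two properties this point lies in $F(x)$. The function $p(x,q)$ is affine in $q$. It is continuous in $x$, because its composition with the continuous surjection $P:E\to K$ of compact sets is continuous.

Consider the convex functions
$$\chi_q(u):=\sup_p\{\langle p,u\rangle-\psi(p,q)\}\qquad(q\in Q).$$
For $x=(u,w)\in K$ we have $\psi(p,q)\ge\langle p,u\rangle+\langle q,w\rangle-\varphi(x)$, with equality at $p=p(x,q)$. Thus
$$\chi_q(u)=\varphi(x)-\langle q,w\rangle,\qquad p(x,q)\in\partial\chi_q(u). \tag{2}$$
In particular $u$ determines $w$, so $x\mapsto u$ is a homeomorphism of $K$ onto a compact set $K_0$. For $x,x'\in K$, the subgradient inequalities give
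$$0\le\chi_q(u')-\chi_q(u)-\langle p(x,q),u'-u\rangle\le\langle p(x',q)-p(x,q),u'-u\rangle .$$
By Whitney's theorem, $\chi_q|_{K_0}$ has a $\mathcal C^1$ extension with gradient $p(x,q)$ on $K_0$.

Choose affinely independent points $q_0,\dots,q_m\in Q$, with corresponding extensions $\tilde\chi_0,\dots,\tilde\chi_m$. Define $\mathcal C^1$ maps $\Theta:U_0\to\mathbf R$ and $W:U_0\to V_0$ by
$$\Theta(u)-\langle q_i,W(u)\rangle=\tilde\chi_i(u)\qquad(i=0,\dots,m).$$
By (2), for $x\in K$ and $q\in Q$,
$$\Theta(u)=\varphi(x),\qquad W(u)=w,\qquad p(x,q)=\nabla\Theta(u)-DW(u)^Tq .$$
Let $\mathcal M$ be the graph of $W$, and let $\hat g(x):=(\Theta(u)-\frac12|x|^2)/\gamma$. The last identity says that
$$\operatorname{aff}F(x)=x+\gamma\nabla\hat g(x)+N_{\mathcal M}(x).$$
By Lemma 3.1 the model fits on $K$, which proves (*i*).

Now suppose $\operatorname{rank}B=n-m$ on $E$. Then $\ker B(z)=V(z)$, which meets $U_0$ only at the origin, so the $U_0$ block of $B(z)$ is invertible. Apply Theorem 2.2(*v*) on each slice $q=\text{constant}$, and then Fubini's theorem. It follows that under the map $z\mapsto u$, from $E$ to $K_0$, preimages of null sets are null.

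By Theorem 2.2(*ii*), almost all of $K_0$ splits into countably many disjoint compact sets on which each $\tilde\chi_i$ agrees with a $\mathcal C^2$ function. We may arrange that the gradients agree too, since they do so at density points. Subdividing $E$ accordingly, and repeating the construction with these $\mathcal C^2$ functions, proves (*ii*). □

The rank condition in (*ii*) can fail. For example, if $g$ is a primitive of the Cantor function, then $\dim\mathcal M_j=1$ while $B=0$ on a set of positive measure.

The next result shows that no $\mathcal C^2$ manifold of lower dimension could serve in place of $\mathcal M_j$.

**Proposition 3.3 (minimal dimension).** *If $\mathcal M'$ is a $\mathcal C^2$ manifold with $\dim\mathcal M'<\dim\mathcal M_j$, then $\{z\in E_j:P(z)\in\mathcal M'\}$ is null.*

**Proof.** Let $l=\dim\mathcal M'$. It suffices to treat a compact set $Y\subset E_j$ such that $P(Y)$ lies in the graph of a map $W:\mathbf R^l\to\mathbf R^{n-l}$ with bounded first and second derivatives. For $z=(p,q)\in Y$ write $P(z)=(u,W(u))$ and $\pi:=p+DW(u)^Tq$. Monotonicity of $P$ and Taylor's theorem give a constant $C$ with
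$$0\le\langle z-z',P(z)-P(z')\rangle\le\langle\pi-\pi',u-u'\rangle+C|u-u'|^2\qquad(z,z'\in Y).$$
Put $s:=\pi+(C+1)u$. Then $|u-u'|\le|s-s'|$, so $z$ is a Lipschitz function of $(s,q)$.

Fixing $s$ fixes $P(z)$. It therefore confines $q$ to the projection of one fibre, whose dimension is $n-\dim\mathcal M_j<n-l$. By Fubini's theorem the compact set of pairs $(s,q)$ is null, and so is $Y$. □

## 4. Identification by Randomized Steps

For each $\gamma$ we fix the sets and models of Theorem 3.2. A *fixed point* is a point $\bar x\in P(G_v(\bar x))$. It satisfies the stationarity condition $v-\nabla h(\bar x)\in\partial g(\bar x)$, and every point satisfying that condition is a fixed point for all small $\gamma$.

**Definition 4.1 (typical fixed point).** A fixed point $\bar x$ is *typical* if $\bar z:=G_v(\bar x)$ is a density point of some $E_j$ and $I-BA$ is invertible, where
$$B:=B(\bar z),\qquad A:=I-\gamma\nabla^2h(\bar x).$$
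We call $(\mathcal M_j,g_j)$ the *active model* of $\bar x$.

**Lemma 4.2 (genericity).** *For all but countably many $\gamma>0$, and for every $\gamma>0$ if $g$ is convex, almost every $v$ has only typical fixed points.*

**Proof.** For $t>0$ let $\Gamma_t$ be the closed set of pairs $(x,y)$, with $g(x)$ finite, such that
$$g(x')\ge g(x)+\langle y,x'-x\rangle-|x'-x|^2/(2t)\quad\text{for all }x'.$$
These sets decrease as $t$ grows. Any two pairs in $\Gamma_t$ satisfy $\langle y-y',x-x'\rangle\ge-|x-x'|^2/t$. Hence, when $\gamma<t$, a pair in $\Gamma_t$ is a Lipschitz function of $x+\gamma y$. In particular $\bigcup_t\Gamma_t$ has $\sigma$-finite $n$-dimensional Hausdorff measure.

The sets $\Gamma_\gamma\setminus\bigcup_{t>\gamma}\Gamma_t$ are disjoint, so all but countably many have measure zero. For convex $g$ they are empty. Fix $\gamma$ for which this set has measure zero.

A fixed point corresponds to a pair $(\bar x,y)\in\Gamma_\gamma$, with $\bar z=\bar x+\gamma y$ and $v=y+\nabla h(\bar x)$. The last expression is Lipschitz in the pair. So the vectors $v$ for which some $\bar z$ lies in a prescribed null set form a null set. We apply this to the points that are density points of no $E_j$.

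On each $E_j$, the map $z\mapsto(z-P(z))/\gamma+\nabla h(P(z))$ recovers $v$ and has derivative $(I-AB)/\gamma$. By Theorem 2.2(*v*), its singular values form a null set. Finally, $\det(I-AB)=\det(I-BA)$. □

We can now state the identification theorem. It makes no reference to the algorithm that produced the point $y$.

**Theorem 4.3 (identification).** *Let $\bar x$ be a typical fixed point, and let $\theta>0$. Given $y\in\mathbf R^n$, choose any $y^+\in P(G_v(y))$ and set*
$$z:=G_v(y)+\theta|y^+-y|\,\xi,$$
*where $\xi$ is uniform on $\mathbb B$. As $y\to\bar x$, the probability that $P(z)$ is a single point at which the active model fits $g$ tends to one.*

**Proof.** Let $\delta(t)$ be the proportion of the ball $\bar z+t\mathbb B$ that lies outside $E_j$. Then $\delta(t)\to0$ as $t\downarrow0$. Comparing volumes, we have for any $c\in\mathbf R^n$ and $s,K>0$,
$$|c-\bar z|\le Ks\quad\Longrightarrow\quad \operatorname{Prob}\{c+s\xi\notin E_j\}\le(K+1)^n\,\delta\big((K+1)s\big). \tag{3}$$
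By (1),
$$y-y^+=(I-BA)(y-\bar x)+o(|y-\bar x|). \tag{4}$$
Since $I-BA$ is invertible, $|y^+-y|$ is bounded above and below by positive multiples of $|y-\bar x|$ near $\bar x$. Thus (3) applies with $c=G_v(y)$, with $s=\theta|y^+-y|\to0$, and with a fixed $K$. If $y=\bar x$, then $z=\bar z\in E_j$. Theorem 3.2(*i*) completes the proof. □

Repeating the random step recovers a finite identification statement.

**Corollary 4.4 (finite identification by voting).** *Let $y_k$ converge to a typical fixed point $\bar x$, and take $k$ independent random steps from $y_k$ as in Theorem 4.3. Almost surely, for all large $k$, more than half of the resulting points $x$ lie on the active manifold and satisfy $\dim\partial g(x)=\dim\partial g(\bar x)$.*

**Proof.** For large $k$ each step fails with probability at most $1/4$. By Hoeffding's inequality the vote fails with probability at most $e^{-k/8}$, and these numbers are summable. □

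The uniqueness theorem [11, Cor 4.2] has the following counterpart.

**Corollary 4.5 (uniqueness of manifolds).** *Let $\bar x$ be a typical fixed point, let $\mathcal M'$ be a $\mathcal C^2$ manifold through $\bar x$, and put $Z:=\{z:P(z)\subset\mathcal M'\}$.*

(*i*) *If $\dim\mathcal M'<\dim\mathcal M_j$, then $Z$ has density zero at $\bar z$.*

(*ii*) *If $\dim\mathcal M'=\dim\mathcal M_j=\operatorname{rank}B$ and $Z$ has density one at $\bar z$, then $\mathcal M'$ and $\mathcal M_j$ agree to second order at $\bar x$.*

**Proof.** Part (*i*) follows from Proposition 3.3. In part (*ii*), the range of $B$ is the tangent space $T$ of $\mathcal M_j$ at $\bar x$. The set $Z\cap E_j$ has density one at $\bar z$, so for every $e$ it contains points $\bar z+te+o(t)$ as $t\downarrow0$. Their images $\bar x+tBe+o(t)$ lie on both manifolds.

Hence both manifolds have tangent space $T$. Writing them as $\mathcal C^2$ graphs over $T$, we see that the Hessian of the difference vanishes, as a quadratic form, in every direction. □

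We next iterate the random step. Given $x_0\in\operatorname{dom}g$ and $\rho_0>0$, the *randomized method* is
$$z_k=G_v(x_k)+\theta\rho_k\xi_k,\qquad x_{k+1}\in P(z_k),\qquad\rho_{k+1}=\max\{|x_{k+1}-x_k|,\rho_k/2\}, \tag{5}$$
with $\xi_k$ independent and uniform on $\mathbb B$. Each $z_k$ has a density, so $P(z_k)$ is almost surely a single point.

**Theorem 4.6 (identification by the randomized method).** *Suppose that $\gamma L\le1/2$ and $0<\theta\le1/8$, that $f_v$ has bounded sublevel sets, and that all fixed points are typical. Then $x_k$ converges $R$-linearly to a fixed point $\bar x$. The probability that the active model of $\bar x$ fits $g$ at $x_k$ tends to one, and almost surely it fits for a set of indices of density one.*

**Proof.** Put $d=x_{k+1}-x_k$. We have $\varphi(x_{k+1})-\varphi(x_k)\le\langle z_k,d\rangle$, and $\nabla^2H_v\succeq\frac12I$. Therefore
$$\gamma f_v(x_{k+1})-\gamma f_v(x_k)\le\theta\rho_k|d|-\tfrac14|d|^2\le2\theta^2\rho_k^2-\tfrac18|d|^2 .$$
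Since $|d|^2\ge\rho_{k+1}^2-\rho_k^2/4$, the numbers $\ell_k:=\gamma f_v(x_k)+\rho_k^2/8$ satisfy
$$\ell_{k+1}\le\ell_k-\rho_k^2/16. \tag{6}$$
So the iterates are bounded and $\rho_k\to0$. Their cluster points form a connected set of fixed points. Typical fixed points are isolated, by (4), so $x_k$ converges to one of them, $\bar x$.

By (1),
$$x_{k+1}-\bar x=BA(x_k-\bar x)+O(\rho_k)+o(|x_k-\bar x|).$$
Also $|x_{k+1}-x_k|\le\rho_{k+1}$ and $\rho_k\le2\rho_{k+1}$. Invertibility of $I-BA$ now gives
$$|x_k-\bar x|+|x_{k+1}-\bar x|+|z_k-\bar z|=O(\rho_{k+1}). \tag{7}$$
Consequently
$$\gamma f_v(x_{k+1})-\gamma f_v(\bar x)\le\langle z_k-\bar z,x_{k+1}-\bar x\rangle=O(\rho_{k+1}^2).$$
By (6) and lower semicontinuity, $\rho_k^2/16\le\ell_k-\gamma f_v(\bar x)=O(\ell_k-\ell_{k+1})$. Hence $\rho_k$ and $|x_k-\bar x|$ decay geometrically.

There are only countably many fixed points, so we may fix $\bar x$ and work on the event $\mathcal E$ that $x_k\to\bar x$. Let $\pi_k$ be the conditional probability that $z_k\notin E_j$, given $\xi_0,\dots,\xi_{k-1}$. On $\mathcal E$, (7) gives $|G_v(x_k)-\bar z|=O(\rho_k)$, so $\pi_k\to0$ by (3). For every $\varepsilon>0$,
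$$\operatorname{Prob}(\mathcal E\cap\{z_k\notin E_j\})\le\varepsilon+\operatorname{Prob}(\mathcal E\cap\{\pi_k>\varepsilon\}),$$
and the last term tends to zero. The density statement follows from the strong law for the bounded martingale differences $\mathbf 1_{\{z_k\notin E_j\}}-\pi_k$. □

Theorem 1.1 follows from Lemma 4.2 and Theorem 4.6 by taking $g$ to be the indicator function of $S$.

## 5. Identification by Exact Steps

We now fix $x_0$ and consider the *exact method* $x_{k+1}=P(G_v(x_k))$ for convex $g$. We assume that $\Phi:=G_0\circ P$ is a contraction, with constant $\beta<1$. For example, if $\mu I\preceq\nabla^2h\preceq LI$ with $\mu>0$ and $\gamma=2/(L+\mu)$, we may take $\beta=(L-\mu)/(L+\mu)$.

**Theorem 5.1 (exact steps for convex problems).** *Suppose $g$ is convex and $\Phi$ is a contraction with constant $\beta$.*

(*i*) *For almost every $v$, the indices $k$ such that the active model of the fixed point fits $g$ at $x_k$ have upper density at least $\big((1-\beta)/(1+\beta)\big)^n$.*

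(*ii*) *If $\beta<1/2$ and $v$ is random with a density, the probability that the active model fits $g$ at $x_k$ tends to one.*

**Proof.** The points $z_k(v):=G_v(x_k)$ satisfy $z_{k+1}=\Phi(z_k)+\gamma v$. By induction each map $z_k(\cdot)$ has Lipschitz constant at most $\gamma/(1-\beta)$. These maps converge locally uniformly to $\bar z(v)=(I-\Phi)^{-1}(\gamma v)$. The limit is a bi-Lipschitz homeomorphism of $\mathbf R^n$, with
$$|\bar z(v)-\bar z(v')|\ge\gamma|v-v'|/(1+\beta).$$
The sets $\bar z^{-1}(E_j)$ therefore cover almost all of $\mathbf R^n$. Fix $j$ and a compact set $Y\subset\bar z^{-1}(E_j)$.

(*i*) Let $O\supset Y$ be bounded and open. For some $\varepsilon>0$, the set $\bar z(O)$ contains $\bar z(Y)+\varepsilon\mathbb B$. For large $k$, the map $z_k\circ\bar z^{-1}$ is within $\varepsilon$ of the identity there. Brouwer's theorem then gives $z_k(O)\supset\bar z(Y)$. It follows that
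$$\Big(\frac{\gamma}{1-\beta}\Big)^n\lambda\{v\in O:z_k(v)\in E_j\}\ \ge\ \lambda(\bar z(Y))\ \ge\ \Big(\frac{\gamma}{1+\beta}\Big)^n\lambda(Y).$$
Put $c:=((1-\beta)/(1+\beta))^n$. Letting $\lambda(O\setminus Y)\to0$, we obtain
$$\liminf_k\lambda\{v\in Y:z_k(v)\in E_j\}\ge c\,\lambda(Y).$$
By the reverse Fatou lemma, the upper density of $\{k:z_k(v)\in E_j\}$ has integral at least $c\lambda(Y)$ over $Y$. As $Y$ is arbitrary, this density is at least $c$ almost everywhere on $\bar z^{-1}(E_j)$.

(*ii*) When $\beta<1/2$, the recursion gives
$$|z_k(v)-z_k(v')|\ge\gamma\,\frac{1-2\beta}{1-\beta}\,|v-v'|$$
for every $k$. For large $k$, the set $z_k(Y)$ lies in any prescribed neighbourhood of the compact set $\bar z(Y)\subset E_j$. So $\lambda(z_k(Y)\setminus E_j)\to0$, and hence $\lambda\{v\in Y:z_k(v)\notin E_j\}\to0$. Exhausting the sets $\bar z^{-1}(E_j)$ by compact subsets completes the proof. □

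We do not know whether (*ii*) holds for all $\beta<1$.

## 6. Analysis of Critical Points

The identification results allow exceptions, but the test for local minimality does not. The next theorem is the counterpart of [11, Thm 6.2].

**Theorem 6.1 (optimality on the active manifold).** *Suppose $\gamma L<1$ and $\bar x$ is a typical fixed point. The following are equivalent:*

(*i*) *$\bar x$ is a local minimizer of $f_v$ restricted to the active manifold;*

(*ii*) *all eigenvalues of $AB$ are less than one;*

(*iii*) *for some $c>0$, we have $f_v(x)\ge f_v(\bar x)+c|x-\bar x|^2$ for all $x$ near $\bar x$.*

**Proof.** The matrix $A$ is positive definite, so $AB$ is similar to $A^{1/2}BA^{1/2}$. Its eigenvalues are real, and none equals one. With $d=x-\bar x$, put $D(x):=\varphi(x)-\varphi(\bar x)-\langle\bar z,d\rangle$. Then
$$\gamma f_v(x)-\gamma f_v(\bar x)=D(x)-\tfrac12\langle Ad,d\rangle+o(|d|^2). \tag{8}$$

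Assume (*ii*). Taking $z=\bar z+Ad$ in the inequality $\varphi(x)\ge\langle z,x\rangle-\psi(z)$ gives
$$D(x)\ge\langle Ad,d\rangle-\tfrac12\langle BAd,Ad\rangle+o(|d|^2).$$
Since $A-ABA$ is positive definite, (8) yields (*iii*). Clearly (*iii*) implies (*i*).

If (*ii*) fails, choose $e\ne0$ with $ABe=\sigma e$ and $\sigma>1$. Then $\langle Be,e\rangle>0$. The set $E_j$ contains points $z=\bar z+te+o(t)$ as $t\downarrow0$. For $x=P(z)\in\mathcal M_j$, the equality $\varphi(x)=\langle z,x\rangle-\psi(z)$ and (1) give
$$d=tBe+o(t),\qquad D(x)=\tfrac12t^2\langle Be,e\rangle+o(t^2).$$
So (8) equals $\frac12t^2(1-\sigma)\langle Be,e\rangle+o(t^2)$, which is negative for small $t$. Thus (*i*) fails. □

Applying Lemma 4.2 along a sequence of step sizes tending to zero, we see that for almost every $v$ this theorem covers every stationary point.

## 7. Necessity of Exceptions and of Randomization

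In both examples $n=2$, $h=0$, $\gamma=1$ and $x_0=0$. We specify a finite convex function $\psi\le\frac12|\cdot|^2+\text{constant}$ and take $g:=\psi^*-\frac12|\cdot|^2$. Then $g$ satisfies our standing assumptions, and $P=\partial\psi$.

The first example shows that "density one" cannot be improved to "all large $k$", even for a strongly convex function. Its mechanism is the failure of almost everywhere convergence of translates of a measurable set; compare [3].

**Example 7.1 (infinitely many exceptions).** Fix a smooth compactly supported function $b$ with $b(q)=q^2/2$ on $[-1,1]$. For a smooth function $a\ge0$ of small $\mathcal C^2$ norm, put
$$\psi(p,q):=\tfrac18p^2+a(p)b(q)+\tfrac18(|q|-1)_+^2 .$$
Using the inequality $(a')^2\le2a\sup|a''|$, one checks that $\psi$ is convex and that $\nabla\psi$ has Lipschitz constant at most $1/3$. Thus $g$ is strongly convex. The Hessian of $\psi$ is positive definite where $|q|>1$, and where $|q|<1$ and $a(p)>0$.

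Let $C:=a^{-1}(0)$. For $|q|<1$, the dimension of $\partial g(P(p,q))$ is one if $p\in C$, and zero otherwise.

Take $v$ uniform on $(0,1)\times(-1,1)$ and put $\bar p:=4v_1/3$. If $\bar p\in C$, the points $z_k=(p_k,q_k)$ converge to $(\bar p,v_2)$, for both the exact method and method (5). Almost surely $p_k\ne\bar p$ for all $k$. For (5) this holds because $p_k$ has a density given $v$. For the exact method, $p_k<\bar p$ by induction, since $\partial_p\psi$ is strictly increasing in $p$ and equals $\bar p/4$ at $p=\bar p$. So $p_k$ takes infinitely many values.

Fix $\theta$ and $\rho_0$, and choose between the two methods by a fair coin. We build $a=\sum_ia_i$, where $a_i\geq0$ is positive exactly on a finite union $O_i$ of open intervals, with $\lambda(O_i)\le2^{-i}\varepsilon$.

Suppose $a_1,\dots,a_{i-1}$ are chosen and their sum has zero set $C_{i-1}$. Run the method with this sum. Divide $(-1,2)$ into $N$ equal intervals, and select each independently with probability $2^{-i}\varepsilon/4$. As $N\to\infty$, the chance that the selected intervals miss a given infinite subset of $(-1,2)$ tends to zero. After enlarging the intervals slightly, we can therefore fix $O_i$ so that
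$$\operatorname{Prob}\{\bar p\in C_{i-1}\text{ and }p_k\notin O_i\text{ for all }k\ge i\}<2^{-i}.$$
Each iterate depends continuously on $a$ in the $\mathcal C^1$ norm, and $O_i$ is open. So this inequality persists if $a_i,a_{i+1},\dots$ are chosen small enough.

The event $\bar p\in C$ has probability at least $1-\varepsilon$. By the Borel–Cantelli lemma, almost surely on this event,
$$\dim\partial g(\bar x)=1,\qquad\text{while}\qquad\dim\partial g(x_k)=0\ \text{ for infinitely many }k.$$
Moreover $P$ maps every neighbourhood of $\bar z$ onto a set with interior. By [11, Thm 5.3], $g$ is $\mathcal C^2$-partly smooth at $\bar x$ relative to no manifold. Nonetheless Theorems 4.6 and 5.1(*ii*) both apply.

The second example shows that, without convexity, Theorem 4.3 is false for $\theta=0$. The exact method can report a spurious active constraint at every iteration.

**Example 7.2 (necessity of randomization).** Let $\psi_0(z):=|z|^2/4$. For $y,c\in\mathbf R^2$ and $\delta>0$, define the convex *cap*
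$$\kappa(z):=\psi_0(y)+\tfrac12\langle y,z-y\rangle+\delta^2+\max_{|\tau|\le\delta}\big\{\tau\langle c,z-y\rangle-\tfrac18\tau^2\big\}.$$
For fixed $c$, it exceeds $\psi_0$ only within distance $O(\delta)$ of $y$. Where $|\langle c,z-y\rangle|<\delta/4$,
$$\nabla\kappa(z)=\tfrac12y+4\langle c,z-y\rangle c. \tag{9}$$
Our function $\psi$ will be the supremum of $\psi_0$ and countably many caps. The caps of stage $k$ will exceed $\psi_0$ only in the interior of a compact set $N_k$, and these sets will be disjoint.

The exact method reads $z_0=v$, $z_{k+1}=\nabla\psi(z_k)+v$. By the *free orbit* of $z$ we mean the sequence $2v+2^{-t}(z-2v)$, $t\ge0$, which is what $\psi_0$ alone would generate.

Fix $v^0\ne0$, and place small caps at the first three points of the free orbit of $v^0$ for $v=v^0$. Choose their Hessians $4cc^T$ to be
$$\begin{pmatrix}2&0\\0&0\end{pmatrix},\qquad\begin{pmatrix}6&6\\6&6\end{pmatrix},\qquad\begin{pmatrix}1&-2\\-2&4\end{pmatrix}.$$
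On a small square $Y_3$ about $v^0$, the map $v\mapsto z_3(v)$ is then affine, with linear part
$$J_3=\begin{pmatrix}-16&-8\\34&17\end{pmatrix}.$$

We maintain the following properties for $k\ge3$.

- The set $Y_k$ is a finite union of compact convex polygons. On each of them $z_k(v)=J_kv+\text{constant}$, where $J_k$ is nonsymmetric, with rank one and trace one.
- For $v\in Y_k$, the free orbit of $z_k(v)$ keeps a uniformly positive distance from $N_0\cup\dots\cup N_{k-1}$.

Write $J_k=ab^T$ with $|a|=1$, so $\langle a,b\rangle=1$. The vectors $a$ and $b$ are independent, so we can choose $c$ with $\langle c,a\rangle=1/4$ and $\langle c,b\rangle=-1$. The set $z_k(Y_k)$ lies on finitely many lines parallel to $a$. Divide these lines into cells of length $2\delta$, and place a cap with parameters $c,\delta$ at the midpoint of each cell meeting $z_k(Y_k)$. Let $N_k$ be a suitable closed $O(\delta)$-neighbourhood of $z_k(Y_k)$.

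At the point $y+\tau a$, the cap centred at $y$ is at most $\psi_0+\delta^2-\tau^2/8$, with equality on its own cell. So, for small $\delta$, at each interior point of a cell the cap of that cell strictly exceeds $\psi_0$ and all other caps. By (9), $z_{k+1}$ is then piecewise affine in $v$, with linear part
$$J_{k+1}=I+cb^T.$$
This matrix has rank one and trace one. It is nonsymmetric, because the signs of $\langle c,a\rangle$, $\langle b,a\rangle$ and $\langle c,b\rangle$ prevent $c$ from being parallel to $b$.

The free orbit of $z_{k+1}(v)$ is within $O(\delta)$ of the corresponding tail of the free orbit of $z_k(v)$. So for small $\delta$ it still avoids $N_0,\dots,N_{k-1}$. To make it avoid $N_k$, we discard some values of $v$. For $t\ge1$, the $t$-th point of the free orbit of $z_k(v)$ has linear part
$$2(1-2^{-t})I+2^{-t}J_k .$$
These matrices are bounded and have eigenvalues in $[1,2]$, so their inverses are bounded. For $t\ge\log_2(1/\delta)$ the point is within $O(\delta)$ of $2v$. It therefore suffices to discard finitely many open strips from each polygon, of total measure $O(\delta\log(1/\delta))$. We also discard thin strips on which $z_k(v)$ is near an endpoint of a cell. What remains is $Y_{k+1}$.

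Choose $\delta$ so small at each stage that $\delta(1+|c|)\le2^{-k}$, and that $Y:=\bigcap_kY_k$ has positive measure. For $v\in Y$ we have $z_k\to2v$. By (9), $\nabla\psi$ is constant along a segment through each $z_k$, so
$$\dim\partial g(x_k)\ge1\quad\text{for every }k\ge1 .$$
On the other hand, $2v$ lies in no $N_k$, so $\psi=\psi_0$ on $2Y$. Hence for almost every $v\in Y$ we have $\nabla\psi(2v)=v$ and $B(2v)=I/2$, and the limit $\bar x=v$ is a typical fixed point. It is a strict local minimizer by Theorem 6.1, and $\dim\partial g(\bar x)=0$ by Lemma 3.1.

The active model thus fits at none of the iterates $x_1,x_2,\dots$. By Theorem 4.3, a random step from $x_k$, with any $\theta>0$, finds a point where it fits with probability tending to one.
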